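# Loss of all stable belief equilibria over random signed social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stable equilibria of the Bizyaeva–Franci–Leonard model of multi-topic belief formation on large, dense, random directed graphs with edge signs ±1. Agents are unbiased, their saturations are odd and analytic, and social gains are scaled by the square root of the degree. Observations carry small but nonzero static Gaussian errors, and attention is low enough that an isolated agent is contracting. The belief system is arbitrary apart from one nonsingularity condition. With probability tending to one, there is exactly one stable equilibrium below the indecision-breaking threshold, and it is nearly neutral. Above the threshold there is none, so almost no trajectory converges. This remains true when the edge signs are correlated with a structurally balanced pattern, up to a critical strength that does not depend on the belief system. Beyond that strength, bistability occurs already for one topic.

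## I. Introduction

Models of belief formation are used to explain how groups reach decisions and to design groups that reach them [2]–[4]. Both uses rely on the existence of stable states in which the agents hold opinions. It is therefore important to know whether such states are a usual feature of signed social networks or require special structure.

Bizyaeva, Franci, and Leonard [1] study agents who communicate over one signed graph and relate topics to each other through a second, the belief system. As attention grows, the neutral state loses stability. They describe a pitchfork bifurcation, which can create two stable opinionated equilibria, and a Hopf bifurcation, which creates oscillations. They regard these as the most common outcomes across graphs, and they show that structural balance favors the first. Their analysis is local. It leaves open what happens on a typical network, and whether stable equilibria exist far from the neutral state. Scalar opinions on large random graphs have since been studied in regimes governed by the mean structure of the graph [5], [6].

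The closest work concerns random neural networks. Mean-field theory predicts chaos above the instability of the zero state [7]. It has been extended to low-rank structure [8] and multidimensional units [9], and there is recent work on the Lyapunov spectrum [10]. Kac–Rice formulas give the expected number of equilibria for scalar units with Gaussian weights [11], [12], with a recent rigorous treatment by Touboul [13]. A phase with many equilibria and no stable ones was identified for isotropic Gaussian vector fields in [14]. We know of no proof that excludes all stable equilibria for couplings in {0, ±1}, even with one topic.

We work under the assumptions listed in the abstract and made precise in Section III. Our contributions are as follows.

1. We prove a necessary condition that all stable equilibria satisfy simultaneously (Theorem IV.1).
2. We deduce that, for small errors, almost every large signed network has exactly one stable equilibrium below the indecision-breaking threshold and none above it (Theorem V.3). No choice of belief system satisfying the assumptions restores multistability.
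3. We find the exact amount of structural balance at which this conclusion ends (Theorems V.3 and VI.1).

The condition in Theorem IV.1 has the form predicted in [7]–[9]. The difficulty lies in proving it. All topics use the same graph, so each random entry appears many times in the Jacobian. Small singular values of such matrices are hard to control even for Gaussian entries [15]. We avoid estimating them by using a feature of the model: an agent whose beliefs are saturated on all topics but one acts as a rank-one perturbation on that topic.

Section II gives background and Section III states the model. Sections IV–VI contain the results, and Section VII concludes. Longer proofs are collected in the Appendix.

## II. Background

### A. Notation and mathematical preliminaries

There are $N$ agents and $m$ topics, with $m$ fixed. We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $P_T$ for the projection onto the coordinates in $T$. For an $N\times N$ matrix $X$, let $\mathbf X=X\otimes I_m$. For $m\times m$ matrices $H_1,\dots,H_N$, let $\mathbf H$ be their direct sum. Set
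$$\ell_\eta(M)=\tfrac12\log\det(M^*M+\eta^2I).$$
By the Cauchy–Binet formula, $\ell_\eta$ is subharmonic on every complex line.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Constants $c,C>0$ do not depend on $N$. Probability measures carry the weak topology. We use the following known facts.

**Proposition II.1.**

i) [16], [17] If $\sqrt N\,Y$ has i.i.d. bounded entries of mean zero and variance one, then for fixed $k\ge1$, $\|Y^k\|\le k+1+o(1)$ and $N^{-1}\mathbf 1^TY^k\mathbf 1\to0$ in probability.

ii) (Talagrand; see [18].) A convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$ with probability at most $Ce^{-ct^2/L^2}$.

iii) [19, Ch. 10] A multilinear polynomial $f$ of degree at most two in independent variables whose values each have probability at least $\lambda$ satisfies $\mathbb E|f|^4\le C_\lambda(\mathbb E|f|^2)^2$.

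iv) [20] If $f$ is real and $|f^{(k)}|\ge1$ on an interval, with $k\geq1$, then $\{|f|\le t\}$ has measure at most $C_kt^{1/k}$ in that interval.

### B. Random signed graphs

Fix a density $p\in(0,1]$ and a *balance strength* $\kappa\ge0$. Divide the agents into factions by signs $\theta_i\in\{\pm1\}$. Independently for each ordered pair $i\ne k$, place an edge with probability $p$. Give it the sign $\theta_i\theta_k$ with probability $\frac12(1+\kappa/\sqrt{pN})$, and the opposite sign otherwise. Let $A_{\rm a}$ be the signed adjacency matrix and put $X=A_{\rm a}/\sqrt{pN}$.

For $p=2/3$ and $\kappa=0$ this is the uniform distribution on all simple signed digraphs. Our dynamics are invariant under switching, so we take $\theta_i=1$ in the proofs. Then $\mathbb EX_{ik}=\kappa/N$ and $\mathbb EX_{ik}^2=1/N$ for $i\ne k$. Put $X^\circ=X-\kappa\mathbf 1\mathbf 1^T/N$. Let $G$ have independent standard complex Gaussian entries divided by $\sqrt N$.

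**Lemma II.2 (Typical graphs).** Fix $k\ge1$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that the following hold w.h.p.

i) $\|X\|\le3+\kappa$, $\|(X^\circ)^k\|\le k+2$, and $|\mathbf 1^T(X^\circ)^k\mathbf 1|\le\varepsilon N$. If $\kappa\le1$, then $\|X^k\|\le(k+2)^4$.

ii) For $Y\in\{X,X^\circ\}$ and all $|T|\le\varepsilon'N$, we have $\|P_TY^kP_T\|\le\varepsilon$ and $\|P_TY^k\mathbf 1\|\le\varepsilon\sqrt N$.

iii) For all diagonal $D_j$ with $\|D_j\|\le1$ and all $X_j\in\{X,X^T\}$,
$$|\operatorname{tr}(D_1X_1\cdots D_kX_k)-\mathbb E\operatorname{tr}(D_1G_1\cdots D_kG_k)|\le\varepsilon N,$$
where $G_j=G$ if $X_j=X$ and $G_j=G^*$ otherwise.

## III. Nonlinear belief formation dynamics

### A. Model statement

Let $A_{\rm o}\in\{0,\pm1\}^{m\times m}$, with zero diagonal, be the adjacency matrix of the belief system. The beliefs $Z_i\in\mathbb R^m$ of agent $i$ evolve by
$$\dot Z_i=F(Z_i,y_i),\qquad y_i=\sum_kX_{ik}Z_k+\sigma\zeta_i,\tag{1}$$
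$$F(z,y)=-dz+u\big[S_1(\alpha z+\gamma y)+A_{\rm o}S_2(\beta z+\delta y)\big].$$
The saturations act entrywise. The parameter $u$ is attention and $d$ is damping. The gains $\alpha,\beta,\gamma,\delta$ weight self-appraisal and personal, social, and external dissonance. The $\zeta_i$ are standard Gaussian vectors, independent of each other and of the graph, and constant in time.

For $\sigma=0$, system (1) is the unbiased homogeneous model of [1], with $\gamma$ and $\delta$ divided by $\sqrt{pN}$. This scaling keeps internal and social effects comparable. The term $\sigma\zeta_i$ is an error in the social signal that agent $i$ perceives. All parameters are fixed as $N\to\infty$.

**Assumption 1.**

i) $S_1,S_2$ are odd, bounded, and real analytic, with $0<S_j'\le S_j'(0)=1$ and $S_j'(t)\to0$ as $|t|\to\infty$.

ii) $d,u,\gamma,\delta,\sigma>0$ and $\alpha,\beta\ge0$. The matrix $\gamma I+\delta A_{\rm o}$ is invertible.

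iii) $u(\alpha+\beta\|A_{\rm o}\|)<d$.

Assumption 1 is in force throughout. Part i) covers the odd saturations simulated in [1]. Part ii) excludes at most $m$ values of $\gamma/\delta$. Part iii) ensures that an agent cannot become opinionated alone. It places no limit on $u$ when $\alpha=\beta=0$.

We call an equilibrium *stable* if its Jacobian has no eigenvalue with positive real part. Every Lyapunov stable equilibrium has this property.

### B. Response of a single agent

By Assumption 1.iii), $\|F_z+dI\|\le d-c_0$ for some $c_0>0$. Hence $F(z,y)=0$ has a unique solution $z=\Phi(y)$. The map $\Phi$ is odd, bounded, Lipschitz, and real analytic. For $\operatorname{Re}s\ge0$ define
$$H(s,y)=(sI-F_z)^{-1}F_y,$$
with the derivatives taken at $(\Phi(y),y)$. This matrix is bounded, and $H(0,y)=D\Phi(y)$.

The equilibria of (1) are the states $Z_i=\Phi(y_i)$ for which $\mathbf y=(y_1,\dots,y_N)$ solves
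$$\Psi(\mathbf y):=\mathbf y-\mathbf X\Phi(\mathbf y)=\sigma\zeta.\tag{2}$$
The Jacobian there is $J=\mathbf F_z+\mathbf F_y\mathbf X$, and
$$\det(sI-J)=\det(sI-\mathbf F_z)\,\mathcal D(s,\mathbf y),\qquad \mathcal D(s,\mathbf y)=\det\big(I-\mathbf X\mathbf H(s,\mathbf y)\big).\tag{3}$$
In particular $\mathcal D(0,\mathbf y)=\det D\Psi(\mathbf y)$. Since $\Psi$ is proper, Sard's theorem shows that almost surely the equilibria are nondegenerate and finite in number.

Define
$$u^*=\frac{d}{\max_{\mu}\big(\alpha+\beta\operatorname{Re}\mu+|\gamma+\delta\mu|\big)},\tag{4}$$
where $\mu$ ranges over the eigenvalues of $A_{\rm o}$. This is the indecision-breaking threshold of [1] with the spectrum of the communication graph replaced by the unit disk. The eigenvalues of $H(s,0)$ are $u(\gamma+\delta\mu)/(s+d-u\alpha-u\beta\mu)$. Therefore $\sup_{\operatorname{Re}s\ge0}\rho(H(s,0))$ is less than one when $u<u^*$ and greater than one when $u>u^*$.

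## IV. A necessary condition for stability

For a probability measure $\nu$ on $\mathbb R^m$, set
$$\bar z_\nu=\int\Phi\,d\nu,\qquad\Gamma_\nu=\int\Phi\Phi^Td\nu,\qquad\mathcal T_{\nu,s}(W)=\int H(s,y)WH(s,y)^*d\nu(y).$$
Let $g_\nu$ be the Gaussian law with mean $\kappa\bar z_\nu$ and covariance $\Gamma_\nu+\sigma^2I$. We call $\nu$ *self-consistent* if $\nu=g_\nu$. We call it *admissible* if, in addition, $\rho(\mathcal T_{\nu,s})\le1$ for all $\operatorname{Re}s\ge0$. Let $\hat\nu$ be the empirical law of $y_1,\dots,y_N$.

**Theorem IV.1 (Stable equilibria are admissible).** Let $\kappa\ge0$, and let $\mathcal O$ be an open set containing all admissible laws. W.h.p., every stable equilibrium of (1) has $\hat\nu\in\mathcal O$. If no law is admissible, then w.h.p. there is no stable equilibrium, and Lebesgue-almost every trajectory fails to converge.

The proof compares two estimates of $\mathcal D$. Let $\varphi_\sigma$ be the density of $\sigma\zeta$, and define a measure on pairs $(X,\mathbf y)$ by
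$$\mathbb Q(dX,d\mathbf y)=\mathbb P(dX)\,\varphi_\sigma(\Psi(\mathbf y))\,d\mathbf y.$$
By the area formula, for any measurable set $\mathcal S$ of pairs,
$$\mathbb E\,\#\{\mathbf y\text{ solving (2)}:(X,\mathbf y)\in\mathcal S\}=\int_{\mathcal S}|\mathcal D(0,\mathbf y)|\,d\mathbb Q.\tag{5}$$

**Lemma IV.2 (Stability makes the determinant small).** Fix $\varepsilon>0$ and $s$ with $\operatorname{Re}s\ge0$. W.h.p., the graph is such that $|\mathcal D(s,\mathbf y)|\le e^{\varepsilon N}$ for every $\mathbf y$ at which $J$ has no eigenvalue with positive real part.

**Lemma IV.3 (Mass of $\mathbb Q$).** The set of self-consistent laws is compact, and the following hold for large $N$.

i) The total mass of $\mathbb Q$ is at most $e^{o(N)}$.

ii) For some $R$, $\mathbb Q\{\|\Psi\|>R\sqrt N\}\le e^{-N}$.

iii) If $\mathcal O$ is open and contains all self-consistent laws, then $\mathbb Q\{\hat\nu\notin\mathcal O\}\le e^{-cN}$.

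**Proposition IV.4 (Large gain makes the determinant large).** Let $\nu$ be self-consistent and not admissible. There are $s$ with $\operatorname{Re}s\ge0$, a constant $c>0$, a neighborhood $\mathcal U$ of $\nu$, and graph events $\mathcal E_N$ holding w.h.p., such that for large $N$
$$\mathbb Q\{X\in\mathcal E_N,\ \hat\nu\in\mathcal U,\ |\mathcal D(s,\mathbf y)|\le e^{cN}\}\le e^{-cN}.$$

*Proof of Theorem IV.1.* Cover the compact set of self-consistent laws outside $\mathcal O$ by finitely many neighborhoods $\mathcal U_j$ from Proposition IV.4, with associated points $s_j$. Let $c$ be the least of their constants and of the constant in Lemma IV.3.iii) for $\mathcal O\cup\bigcup_j\mathcal U_j$.

Restrict the graph to the events of Proposition IV.4, and to those of Lemma IV.2 for $s=0$ and $s=s_j$ with $\varepsilon=c/2$. The pairs that are stable and have $\hat\nu\notin\mathcal O$ then have $\mathbb Q$-mass at most $Ce^{-cN}$. By (5), the expected number of such equilibria on these events is at most $Ce^{-cN/2}$.

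If no law is admissible, take $\mathcal O=\emptyset$. Each of the finitely many equilibria then has an unstable direction. By the center-stable manifold theorem [21], the initial conditions that converge to it form a null set. ∎

## V. Absence of multistability

We now determine which laws can be admissible.

**Lemma V.1 (Admissible laws are nearly neutral).** Let $\kappa\le1$.

i) Every self-consistent law has $\bar z_\nu=0$.

ii) For each $\varepsilon>0$ and all sufficiently small $\sigma$, every admissible law has $\operatorname{tr}\Gamma_\nu<\varepsilon$.

iii) If $u>u^*$ and $\sigma$ is sufficiently small, no law is admissible.

*Proof.* i) We use the symmetry identity familiar from two-community detection [22]. Put
$$a=(\Gamma_\nu+\sigma^2I)^{-1}\bar z_\nu,\qquad r=a^T\bar z_\nu,\qquad L(y)=\kappa a^Ty.$$
The density of $\nu$ satisfies $\nu(y)/\nu(-y)=e^{2L(y)}$. Hence $\mathbb E_\nu f=\mathbb E_\nu[f\tanh L]$ for every odd integrable $f$.

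The function $f=a^T\Phi$ has $\mathbb E_\nu f=r$ and $\mathbb E_\nu f^2\le r$. If $r>0$, Cauchy–Schwarz gives $r\le\mathbb E_\nu\tanh^2L$. This is impossible for $\kappa=0$. For $0<\kappa\le1$ it contradicts
$$\mathbb E_\nu\tanh^2L<\mathbb E_\nu[L\tanh L]=\mathbb E_\nu L=\kappa^2r.$$

ii), iii) Take admissible laws with $\sigma\to0$ and pass to a limit. We obtain a centered Gaussian law $\nu$, possibly degenerate, with covariance $\Gamma=\Gamma_\nu$ and with $\rho(\mathcal T_{\nu,s})\le1$ for all $\operatorname{Re}s\ge0$.

Let $\xi$ be standard Gaussian. The Gaussian Poincaré inequality for the odd function $a^T\Phi(\Gamma^{1/2}\xi)$ gives
$$a^T\Gamma a\le a^T\mathcal T_{\nu,0}(\Gamma)a.$$
Equality requires this function to be linear. Since it is bounded, equality forces $a^T\Gamma a=0$. Thus $\mathcal T_{\nu,0}(\Gamma)-\Gamma$ is positive semidefinite with kernel contained in $\ker\Gamma$. It follows that $\mathcal T_{\nu,0}(\Gamma)\succeq(1+c)\Gamma$ for some $c>0$. Iteration gives $\rho(\mathcal T_{\nu,0})>1$ unless $\Gamma=0$. This proves ii).

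When $\Gamma=0$, we have $\rho(\mathcal T_{\nu,s})=\rho(H(s,0))^2$. This exceeds one for some $s$ if $u>u^*$, which proves iii). ∎

**Lemma V.2 (Near-neutral states).** Let $Y=X^\circ$, or let $Y=X$ with $\kappa\le1$. Let $\mathcal K$ be a compact set of $m\times m$ matrices of spectral radius less than one, and let $K>0$. There are $\varepsilon,C>0$ such that, w.h.p., $\|(I-\mathbf Y\mathbf H)^{-1}\|\le C$ for every block-diagonal $\mathbf H$ with
$$\|\mathbf H\|\le K,\qquad N^{-1}\sum_i\|H_i-H_0\|\le\varepsilon\quad\text{for some }H_0\in\mathcal K.$$

**Theorem V.3 (One stable equilibrium, then none).** Consider (1) under Assumption 1, with $0\le\kappa\le1$ and $u\ne u^*$. There are $\sigma_0,C>0$ such that for each $\sigma\in(0,\sigma_0)$ the following hold w.h.p.

1) **Below the threshold.** If $u<u^*$, there is exactly one stable equilibrium. It is exponentially stable and satisfies $\|Z\|\le C\sigma\sqrt N$.

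2) **Above the threshold.** If $u>u^*$, every equilibrium has an eigenvalue with positive real part. Lebesgue-almost every trajectory fails to converge.

*Proof.* Part 2) follows from Theorem IV.1 and Lemma V.1.iii).

For part 1), apply Lemma V.2 with $\mathcal K=\{H(s,0):\operatorname{Re}s\ge0\}\cup\{0\}$. As $y\to0$, $H(s,y)\to H(s,0)$ uniformly in $s$. So for some $r>0$ the lemma applies to $\mathbf H(s,\mathbf y)$ throughout the ball $\mathcal B=\{\|\mathbf y\|\le r\sqrt N\}$. By (3), every equilibrium in $\mathcal B$ is exponentially stable.

The lemma also applies to the average of $\mathbf H(0,\cdot)$ along any segment in $\mathcal B$. Hence
$$\|\Psi(\mathbf y)-\Psi(\mathbf y')\|\ge\|\mathbf y-\mathbf y'\|/C\qquad(\mathbf y,\mathbf y'\in\mathcal B).\tag{6}$$
The map $\Psi$ is a local diffeomorphism on $\mathcal B$ and fixes zero, so its image contains the open ball of radius $r\sqrt N/C$. Also $\|\zeta\|\le2\sqrt{mN}$ w.h.p. For small $\sigma$, equation (2) therefore has exactly one solution in $\mathcal B$, and this solution has norm $O(\sigma\sqrt N)$.

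By Theorem IV.1 and Lemma V.1.ii), every stable equilibrium has $\|Z\|^2<\varepsilon N$, where $\varepsilon$ may be taken as small as we wish by reducing $\sigma_0$. Then $\|\mathbf y\|\le\|X\|\|Z\|+\sigma\|\zeta\|\le r\sqrt N$, so this equilibrium is the one already found. ∎

**Example V.1.** The three-topic belief system of [1],
$$A_{\rm o}=\begin{pmatrix}0&-1&1\\1&0&-1\\1&0&0\end{pmatrix},$$
has the cube roots of unity as eigenvalues, and $\|A_{\rm o}\|<2$. Take $d=\gamma=\delta=1$ and $\alpha=\beta=0.1$, so that $u^*=5/11$. Fix any $u\in(5/11,10/3]$ and a sufficiently small $\sigma>0$. On all but a vanishing fraction of the signed digraphs with $N$ vertices, the system has no stable equilibrium, with probability tending to one over the errors.

## VI. Effect of structural balance and attention

The restriction $\kappa\le1$ in Theorem V.3 is sharp. Beyond it, the bistability described in [1] appears.

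**Theorem VI.1 (Bistability above the balance threshold).** Let $\kappa>1$, $m=1$, $\alpha=\beta=0$, $d=\gamma=1$, and $S_1=\tanh$. There is $u_1>1/\kappa$ with the following property. For each $u\in(1/\kappa,u_1)$ there are $c,\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0)$, w.h.p. system (1) has two exponentially stable equilibria with
$$N^{-1}\sum_i\theta_iZ_i\ge c\qquad\text{and}\qquad N^{-1}\sum_i\theta_iZ_i\le-c,$$
respectively.

Without internal gains, no fixed balance strength protects stable equilibria at high attention.

**Corollary VI.2 (High attention).** Let $\alpha=\beta=0$, and fix any $\kappa\ge0$ and any belief system satisfying Assumption 1. There is $u_2$ such that, for each $u>u_2$ and $\sigma\in(0,1]$, w.h.p. there is no stable equilibrium.

*Proof.* Let $u\ge1$ and let $\nu$ be self-consistent. The first coordinate of $y\sim\nu$ has standard deviation at most $Cu$, and its mean is within $\kappa$ standard deviations of zero. It therefore lies in $[-1,1]$ with probability at least $c/u$.

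Since $A_{\rm o}$ has zero diagonal, $\operatorname{tr}H(0,y)=(u\gamma/d)\sum_lS_1'(\gamma y_l)$, where $y_l$ are the coordinates of $y$. The operator $\mathcal T_{\nu,0}$ acts on a space of dimension $m^2$ and has trace $\mathbb E_\nu|\operatorname{tr}H(0,y)|^2\ge cu$. Its spectral radius exceeds one for large $u$. Apply Theorem IV.1. ∎

## VII. Discussion and final remarks

In the setting of Assumption 1 with small errors, the belief system determines where indecision breaks, through (4). It cannot make the resulting beliefs settle on a typical signed network. Within our random graph model, settling on opinionated beliefs requires an excess of balanced edges over unbalanced ones. The critical relative excess is $1/\sqrt{pN}$, the inverse square root of the degree.

The results have several limits. They concern dense directed graphs and each fixed attention value separately. They require $\sigma>0$, so they do not exclude stable equilibria of the error-free model that small errors destroy. They do not treat agents who are multistable in isolation. Finally, non-convergence does not identify the attractors. We have not shown that they are chaotic, or that the first bifurcation is a Hopf bifurcation.

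## Appendix

### Proof of Lemma II.2

Let $X_0$ be the graph matrix for $\kappa=0$. We obtain $X$ by making each negative entry of $X_0$ positive with probability $\kappa/\sqrt{pN}$, independently. The off-diagonal entries of $X^\circ-X_0$ are independent and centered, with size $O(N^{-1/2})$ and variance $O(N^{-3/2})$. The matrix Bernstein inequality gives
$$\|X^\circ-X_0\|\to0\quad\text{in probability}.\tag{7}$$
Filling the diagonal of $X_0$ gives an i.i.d. matrix $\tilde X$ with $\|\tilde X-X_0\|\le(pN)^{-1/2}$.

i) All but the last claim follow from (7) and Proposition II.1.i). For the last, expand $(X^\circ+\kappa\Pi)^k$ with $\Pi=\mathbf 1\mathbf 1^T/N$. Terms containing $\Pi(X^\circ)^j\Pi$ with $j\ge1$ tend to zero. The other terms are $(X^\circ)^k$ and $\kappa^{k-a-b}(X^\circ)^a\Pi(X^\circ)^b$ with $a+b<k$. Summing their norms gives the bound.

ii) Put $Y'=(I-P_T)Y$ and expand $Y=P_TY+Y'$. Each quantity to be bounded is a sum of at most $2^k$ products of factors $P_TY(Y')^jP_T$, with the final $P_T$ replaced by $\mathbf 1$ in the second case.

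Condition on $Y'$, with $\|Y'\|\le3+\kappa$. Let $v$ be a unit vector supported on $T$, and let $w$ be a unit vector supported on $T$ or equal to $\mathbf 1/\sqrt N$. The variable $v^TY(Y')^jw$ has mean $O(\sqrt{\varepsilon'})$. By Hoeffding's inequality it deviates from its mean by $t$ with probability at most $2e^{-ct^2N}$. For small $\varepsilon'$, a union bound over $T$ and over nets for $v,w$ makes every factor as small as required.

iii) Perturbations of rank one or of vanishing norm change these traces by $o(N)$. So we may replace $X$ by $\tilde X$. By multilinearity it suffices to treat the $2^{kN}$ choices in which all $D_j$ have entries $\pm1$.

In the moment expansion of the expected trace, the terms of order $N$ are closed walks that traverse each edge of a tree twice. Such a walk contributes only if it pairs each $\tilde X$ with an $\tilde X^T$. The same terms occur for $G$. Thus the two expectations differ by $O(1)$, uniformly in the $D_j$.

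For concentration we argue as in [18], [23]. Let $Y$ be the block-cyclic matrix with blocks $D_jX_j$. The trace in question is $k^{-1}\operatorname{tr}Y^k$. Moreover, $\operatorname{tr}Y^k$ is the average of
$$e^{-ik\phi}\operatorname{tr}(e^{i\phi}Y+e^{-i\phi}Y^*)^k$$
over $2k+1$ equally spaced angles. Outside the exponentially unlikely event $\|\tilde X\|>3$, these Hermitian matrices have spectrum in $[-6,6]$. On that interval, $x^k$ is a difference of convex Lipschitz functions on $\mathbb R$. Their traces are convex, $O(1)$-Lipschitz functions of the entries of $\sqrt{pN}\tilde X$. Proposition II.1.ii) bounds deviations of order $\varepsilon N$ by $Ce^{-cN^2}$, which permits the union bound. ∎

### Proof of Lemma IV.2

The difference $\operatorname{tr}J^k-\operatorname{tr}\mathbf F_z^k$ is a finite sum of traces as in Lemma II.2.iii), each containing $X$ and none containing $X^T$. Their Gaussian counterparts have mean zero by rotation invariance. Hence this difference is $o(N)$ for each $k$, uniformly in $\mathbf y$.

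At a stable point, the spectra of both $J$ and $\mathbf F_z$ lie in a fixed half-disk $\{|\lambda|\le C,\ \operatorname{Re}\lambda\le0\}$. For $\eta>0$, Runge's theorem approximates $\log(s+\eta-\lambda)$ uniformly there by polynomials in $\lambda$. Therefore
$$|\det(sI-J)|\le|\det((s+\eta)I-J)|\le e^{\varepsilon N/2}|\det((s+\eta)I-\mathbf F_z)|.$$
The first inequality uses stability. The last determinant is at most $(1+\eta/c_0)^{mN}|\det(sI-\mathbf F_z)|$. Take $\eta$ small and use (3). ∎

### Proof of Lemma IV.3

The pair $(\bar z_\nu,\Gamma_\nu)$ is bounded and continuous in $\nu$, which gives compactness.

The rows of $X$ are independent. Thus the $\mathbf y$-marginal of $\mathbb Q$ has density $\prod_iq_i(y_i)$, where $q_i$ is the density of $\sum_kX_{ik}\Phi(y_k)+\sigma\zeta_i$ with $\mathbf y$ held fixed. Since $\Phi$ is bounded, Lindeberg's replacement argument gives $\|q_i-g_{\hat\nu}\|_\infty=O(N^{-1/2})$, uniformly in $\mathbf y$. Hoeffding's inequality bounds both densities by $Ce^{-c|w|^2}$.

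Given $\varepsilon>0$, partition the range of $(\bar z,\Gamma)$ into finitely many small cells. For each cell there is then a probability density $\bar g$ such that, for large $N$,
$$q_i\le(1+\varepsilon)\bar g,\qquad g_{\hat\nu}\le(1+\varepsilon)\bar g$$
whenever $(\bar z_{\hat\nu},\Gamma_{\hat\nu})$ lies in that cell. On that cell, $\mathbb Q$ is at most $(1+\varepsilon)^N$ times the law of an i.i.d. sample from $\bar g$. This proves i).

For ii), on $\{\|\Psi\|>R\sqrt N\}$ we have $\varphi_\sigma\le2^{mN/2}e^{-R^2N/(4\sigma^2)}\varphi_{\sqrt2\sigma}$. Apply i) with $\sqrt2\sigma$ in place of $\sigma$.

For iii), there are $t>0$ and finitely many continuous $f_j$, with $|f_j|\le1$, such that every $\nu\notin\mathcal O$ satisfies $|\int f_j\,d(\nu-g_\nu)|>t$ for some $j$. Otherwise, by compactness of the Gaussian laws $g_\nu$, a sequence outside $\mathcal O$ would converge to a self-consistent law. Choose $\varepsilon$ much smaller than $t^2$ and apply Hoeffding's inequality on each cell. ∎

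### Two auxiliary lemmas

**Lemma A.1.** Let $\mathcal T_0$ be a linear map on $m\times m$ matrices with $\rho(\mathcal T_0)>1$, and let $K>0$. There are $\varepsilon_0,c_1>0$ such that, for every $\eta>0$ and all $N\ge N_0(\eta)$,
$$\mathbb E\,\ell_\eta(I-\mathbf G\mathbf H)\ge7c_1N$$
whenever $\|H_i\|\le K$ and the map $W\mapsto N^{-1}\sum_iH_iWH_i^*$ is within $\varepsilon_0$ of $\mathcal T_0$.

*Proof.* We use the matrix Dyson equation; compare [24]. For $\tau\in[0,1]$, let $M_\tau=I-\tau\mathbf G\mathbf H$ and
$$\mathcal L_\tau=\begin{pmatrix}\tau\eta I&M_\tau\\-M_\tau^*&\tau\eta I\end{pmatrix},\qquad f(\tau)=\frac{\mathbb E\log\det\mathcal L_\tau}{2N}.$$
Then $Nf(1)=\mathbb E\,\ell_\eta(M_1)$. Subharmonicity and rotation invariance give $Nf(\tau)\ge\mathbb E\log|\det M_\tau|\ge0$.

For $\tau\ge1/2$, put $\mathcal R=\mathcal L_\tau^{-1}$. It has norm at most $2/\eta$, and its diagonal blocks $\mathcal R^{11},\mathcal R^{22}$ are positive definite. Define
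$$A=\tau\eta I+\frac{\tau^2}N\sum_kH_k\,\mathbb E\mathcal R^{22}_{kk}\,H_k^*,\qquad B_i=\tau\eta I+\frac{\tau^2}N\sum_kH_i^*\,\mathbb E\mathcal R^{11}_{kk}\,H_i.$$
Apply Gaussian integration by parts to $\mathbb E[\mathcal L_\tau\mathcal R]=I$, using $\mathbb E[\mathbf GV\mathbf G^*]=I_N\otimes N^{-1}\sum_kV_{kk}$ and $\mathbb E[\mathbf GV\mathbf G]=0$ for deterministic $V$. The averages over $k$ have variance $O(1/N)$ by the Poincaré inequality. It follows that the $2m\times2m$ block belonging to agent $i$ satisfies
$$\mathbb E\mathcal R_{ii}=\begin{pmatrix}A&I\\-I&B_i\end{pmatrix}^{-1}+o(1).\tag{8}$$
For fixed $\eta$, the error is uniform in $i$, $\tau\ge1/2$, and $\mathbf H$.

Put $T_i=A^{1/2}B_iA^{1/2}$. Since $\tau\partial_\tau\mathcal L_\tau=\mathcal L_\tau-\mathcal L_0$, equation (8) gives
$$\tau f'(\tau)=\omega(\tau)+o(1),\qquad\omega(\tau)=\frac1N\sum_i\operatorname{tr}T_i(I+T_i)^{-1}.$$
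It also gives $\mathbb E\mathcal R_{ii}^{22}=A^{1/2}(I+T_i)^{-1}A^{1/2}+o(1)$.

Choose $\varepsilon,\varepsilon_0\in(0,1)$ and $\tau_0\in(1/2,1)$ so that every map within $\varepsilon_0+K^2\varepsilon$ of $\mathcal T_0$ has spectral radius greater than $(1+\varepsilon)/\tau_0^2$. Suppose $\omega(\tau)\le\varepsilon^2/2$ for some $\tau\ge\tau_0$. Then $\|T_i\|\le\varepsilon$ for all but $\varepsilon N$ indices. In the definition of $A$, the term $\tau\eta I$ absorbs the error in (8), so
$$A\succeq\frac{\tau^2}{1+\varepsilon}\cdot\frac1N\sum_{i:\|T_i\|\le\varepsilon}H_iAH_i^*.$$
Since $A\succ0$, the positive map given by this normalized sum has spectral radius at most $(1+\varepsilon)/\tau^2$. This is a contradiction. Hence $f(1)\ge(1-\tau_0)\varepsilon^2/2-o(1)$, with a constant independent of $\eta$. ∎

**Lemma A.2.** Let $\mathcal F$ be a finite-dimensional space of bounded, complex-valued, real-analytic functions on $\mathbb R^m$, and let $\mathcal C=[-1,1]^m$. There are $\vartheta,C>0$ with the following property. If $f(y_1,\dots,y_n)$ is nonzero and belongs to $\mathcal F$ in each variable separately, then
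$$\int_{\mathcal C^n}|f|^{-\vartheta}\le C^n\Big(\sup_{\mathbb R^{mn}}|f|\Big)^{-\vartheta}.$$

*Proof.* Let $n=1$. For each $f$ on the unit sphere of $\mathcal F$ and each point of $\mathcal C$, the real or imaginary part of $f$ has a nonzero directional derivative of some order, possibly zero. This persists for nearby functions and points. Compactness and Proposition II.1.iv) give a uniform bound $Ct^c$ on the measure of $\{|f|\le t\}\cap\mathcal C$. This proves the case $n=1$.

In general, let $f_j(y_1,\dots,y_j)$ be the supremum of $|f|$ over the remaining variables. Fix $y_{j+1},\dots,y_n$ at a near-maximizer for $f_{j-1}$ and apply the case $n=1$. This gives $\int_{\mathcal C}f_j^{-\vartheta}dy_j\le Cf_{j-1}^{-\vartheta}$. Iterate. ∎

### Proof of Proposition IV.4

**Saturated agents.** Let $\mathcal H$ be the closure of the range of $H(s,\cdot)$. Sending all coordinates of $y$ to infinity shows that $0\in\mathcal H$.

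Now hold coordinate $l$ at $t$ and send the others to $+\infty$. Then $\Phi(y)$ tends to a bounded limit $z(t)$, continuous in $t$, and only the two slopes
$$S_1'(\alpha z_l(t)+\gamma t),\qquad S_2'(\beta z_l(t)+\delta t)$$
survive in $F_y$. Each slope attains its maximum value one at some $t$. Hence they are equal at some $t$. For that value, $F_y$ tends to a positive multiple of $(\gamma I+\delta A_{\rm o})e_le_l^T$.

Thus $\mathcal H$ contains a matrix $h_le_l^T$. The vector $h_l$ is rational in $s$, and $sh_l$ tends to a positive multiple of $(\gamma I+\delta A_{\rm o})e_l$ as $s\to\infty$. By Assumption 1.ii), the matrix $L=[h_1\cdots h_m]$ is invertible for all but finitely many $s$. By continuity, we can fix $s$ with $\operatorname{Re}s\ge0$ such that $L$ is invertible and $\rho(\mathcal T_{\nu,s})>1$.

**Constants.** Let $K=\sup_y\|H(s,y)\|$. Take $c_1,\varepsilon_0$ from Lemma A.1 for $\mathcal T_0=\mathcal T_{\nu,s}$. Reduce $\varepsilon_0$ so that, w.h.p., $\|P_TXP_T\|\le1/(2K)$ for all $|T|\le2\varepsilon_0N$.

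The analytic function $\det H(s,\cdot)$ is nonzero at the origin, hence nonzero $\nu$-almost everywhere. Choose $K_1$ with $\nu\{\|H^{-1}\|<K_1\}>1-\varepsilon_0$. Let $\mathcal U$ be the open set of laws $\nu'$ satisfying
$$\nu'\{\|H^{-1}\|<K_1\}>1-\varepsilon_0,\qquad\nu'(\operatorname{int}\mathcal C)>\nu(\mathcal C)/2,\qquad\|\mathcal T_{\nu',s}-\mathcal T_{\nu,s}\|<\varepsilon_0/2.$$
We shall choose small constants $\varepsilon_1,\varepsilon_2,\eta,\eta'$ in this order. The event $\mathcal E_N$ is the intersection of the finitely many events of Lemma II.2 used below.

For $\hat\nu\in\mathcal U$, let $\Omega$ consist of the first $\lfloor\varepsilon_1N\rfloor$ agents with $y_i\in\mathcal C$. An *assignment* $\mathbf H'$ has $H'_i=H(s,y_i)$ outside $\Omega$ and arbitrary $H'_i\in\mathcal H$ on $\Omega$. Set
$$\mathcal D^*_\Omega=\sup_{\mathbf y_\Omega}|\mathcal D(s,\mathbf y)|=\max_{\mathbf H'}|\det(I-\mathbf X\mathbf H')|.$$
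Steps 1 and 2 show that $\mathcal D^*_\Omega$ is large. Step 3 transfers this to $\mathcal D$.

For an assignment and $N\times N$ matrices $U_1,\dots,U_m$, put $\mathbf U=\sum_lU_l\otimes e_le_l^T$ and
$$M(U)=I-\big(\mathbf X+(I_N\otimes L)\mathbf U\big)\mathbf H'.$$
Expansion in minors gives
$$\det M(U)=\sum_{\mathcal I,\mathcal J}c_{\mathcal I\mathcal J}\det\mathbf U[\mathcal I,\mathcal J].\tag{9}$$
Here $\mathcal I,\mathcal J$ are sets of agent–topic pairs having the same number of elements in each topic. These minors are linearly independent polynomials. Define
$$W_k=\sum_{|\mathcal I|=k}|c_{\mathcal I\mathcal J}|^2,\qquad\text{so that}\qquad W_0=|\det(I-\mathbf X\mathbf H')|^2.$$
If $H'_i=0$, then (9) does not depend on row or column $i$ of $X$ or of any $U_l$.

**Step 1: A large coefficient.** Start with $H_i'=0$ on $\Omega$. We show that, on $\mathcal E_N$,
$$W_k\ge e^{6c_1N}\quad\text{for some }k\le\varepsilon_2N.\tag{10}$$
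The use of a small perturbation to remove small singular values goes back to [25]. Here the perturbation must preserve topics.

For small $\varepsilon_1$, Lemma A.1 applies to $\mathbf H'$. Approximating $\log(x+\eta'^2)$ by polynomials and using Lemma II.2.iii), we obtain
$$\ell_{\eta'}(M(0))\ge6c_1N,$$
uniformly in $\mathbf y$ with $\hat\nu\in\mathcal U$.

Let $\mathcal A$ be the set of agents outside $\Omega$ with $\|H_i^{-1}\|<K_1$. Its complement has at most $2\varepsilon_0N$ elements. Take all $U_l$ supported on $\mathcal A\times\mathcal A$. Then
$$M(U)=\tilde{\mathbf L}(\tilde M-\mathbf U)\tilde{\mathbf H},$$
where the block-diagonal matrices $\tilde{\mathbf L},\tilde{\mathbf H}$ have blocks $L,H_i$ on $\mathcal A$ and identity blocks elsewhere. These two matrices, their inverses, and $\tilde M$ are bounded.

Perform block Gaussian elimination on $\tilde M-\mathbf U$. First eliminate all coordinates of agents outside $\mathcal A$. That pivot has inverse of norm at most two, by the choice of $\varepsilon_0$. Then eliminate $\mathcal A\times\{l\}$ for $l=1,\dots,m$. The $l$th pivot is $\Sigma_l-U_l$, where $\Sigma_l$ depends only on the previously chosen $U_1,\dots,U_{l-1}$.

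Write $\Sigma_l=V_l|\Sigma_l|$ with $V_l$ unitary, and set $U_l=\eta e^{i\phi_l}V_l$. The pivot then has least singular value at least $\eta|\sin\phi_l|$.

Keep the later perturbations at zero. By subharmonicity, the mean of $\ell_{\eta'}(M(U))$ over $\phi_l$ is at least its previous value. It is also always at most $CN$, with $C$ independent of $\eta,\eta'\le1$. Consequently, for a fixed small $b>0$, some angle with $|\sin\phi_l|\ge b$ lowers its value by at most $c_1N/m$. After $m$ choices,
$$\ell_{\eta'}(M(U))\ge5c_1N,\qquad\|M(U)^{-1}\|\le C(\eta),$$
with $C(\eta)$ independent of $\eta'$. Choosing $\eta'$ small gives $|\det M(U)|\ge e^{4c_1N}$.

The coefficients in (9) that involve only $\mathcal A$ are minors of $\tilde M$ times $\pm\det\tilde{\mathbf L}\det\tilde{\mathbf H}$, so they are at most $C^N$. A minor of $\mathbf U$ of order $k$ is at most $\eta^k$. The terms of order greater than $\varepsilon_2N$ therefore total at most $4^{mN}C^N\eta^{\varepsilon_2N}$, which is at most one for small $\eta$. For small $\varepsilon_2$ there are at most $e^{c_1N/2}$ other terms. One of them has a coefficient of modulus at least $e^{3c_1N}$, which proves (10).

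**Step 2: Lowering the order of the coefficient.** Condition $\mathbb Q$ on $\mathbf y$, without restricting the graph to $\mathcal E_N$. Start with the least $k\le\varepsilon_2N$ that maximizes $W_k$. Examine the agents of $\Omega$ in order.

Suppose $k>0$ when agent $i$ is reached. Write $a_j=X_{ij}$ and $b_j=X_{ji}$. Consider changing $H'_i$ from zero to $h_le_l^T$, and restrict the $U$'s to have zero row and column $i$. Since $X_{ii}=0$, a Schur complement shows that the new determinant is the old one with $U_l$ replaced by $U_l+ba^T$. Minors are affine along rank-one directions. Thus the new coefficients of order $k-1$ include
$$c_{\mathcal I\mathcal J}+\sum_{j,j'}\pm b_ja_{j'}\,c_{\mathcal I\cup\{(j,l)\},\,\mathcal J\cup\{(j',l)\}},\tag{11}$$
for all $\mathcal I,\mathcal J$ not involving agent $i$. The sum is over $(j,l)\notin\mathcal I$ and $(j',l)\notin\mathcal J$.

Let $\tilde W$ be the sum of the squared moduli of (11). Under the original graph law, the entries of $a,b$ are independent and have variance at least $1/(2N)$. Orthogonality of the centered monomials gives
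$$\mathbb E\tilde W\ge\frac1{4N^2}\sum_{|\mathcal I|=k}|\mathcal I_l|^2|c_{\mathcal I\mathcal J}|^2,$$
where $\mathcal I_l$ is the part of $\mathcal I$ in topic $l$. Since $\sum_l|\mathcal I_l|^2\ge k^2/m$, we can choose $l$, without looking at $a,b$, so that the right side is at least $k^2W_k/(4m^2N^2)$.

Call the trial a *success* if
$$\tilde W\ge\frac{k^2}{8m^2N^2}W_k.\tag{12}$$
On a success, make the change and lower $k$ by one. Otherwise leave $H'_i=0$. Once $k=0$, count all remaining trials as successes and make no further changes.

Proposition II.1.iii) and the triangle inequality in $L^2$ give $\mathbb E\tilde W^2\le C(\mathbb E\tilde W)^2$. By the Paley–Zygmund inequality, (12) has probability at least a fixed $c_2>0$ under the original law.

We need the same conclusion under $\mathbb Q$. Condition also on all entries outside row and column $i$. These determine the earlier trials and the current coefficients. Put $x_j=\Phi(y_j)$ and $r_j=y_j-\sum_{j'\ne i}X_{jj'}x_{j'}$ for $j\ne i$. The conditional density of $(a,b)$ relative to its original law is proportional to
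$$w=\exp\Big(-\frac1{2\sigma^2}\Big[\Big\|y_i-\sum_ja_jx_j\Big\|^2+\sum_{j\ne i}\big(b_j^2\|x_i\|^2-2b_jr_j^Tx_i\big)\Big]\Big).$$
Suppose $\|r\|\le(R+1)\sqrt N$, with $R$ from Lemma IV.3. The $x_j$ are bounded and $y_i\in\mathcal C$. Hoeffding's lemma and second moments therefore give $\mathbb Ew\le C$ and $\mathbb E|\log w|\le C$ under the original law.

By Markov's inequality, $w\ge e^{-2C/c_2}$ outside an event of probability $c_2/2$. Hence the conditional probability of success is at least some $c_3>0$, independent of $\varepsilon_1$ and $\varepsilon_2$. The excluded event $\|r\|>(R+1)\sqrt N$ implies $\|\Psi\|>R\sqrt N$ for large $N$, so it has $\mathbb Q$-mass at most $e^{-N}$.

Let $n_+$ be the number of successes. Iterating this conditional bound and then integrating over $\mathbf y$ gives
$$\int_{\hat\nu\in\mathcal U}2^{-n_+}d\mathbb Q\le e^{o(N)}(1-c_3/2)^{\lfloor\varepsilon_1N\rfloor}+Ne^{-N}.$$
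If $\varepsilon_2$ is small compared with $c_3\varepsilon_1$, the event $n_+<\varepsilon_2N$ has exponentially small mass.

Outside that event, the procedure reaches order zero. On $\mathcal E_N$, multiply the bounds (12) and use (10), with $k$ the initial order. For small $\varepsilon_2$ this yields
$$\mathcal D^*_\Omega\ge\frac{k!}{(3mN)^k}\,e^{3c_1N}\ge e^{2c_1N}.\tag{13}$$

**Step 3: Returning to the actual signals.** Fix a set $\Omega$ of size $\lfloor\varepsilon_1N\rfloor$, a graph with $\|X\|\le3+\kappa$, and the signals outside $\Omega$. As a function of one $y_i$, the determinant $\mathcal D$ is a polynomial of degree at most $m$ in the entries of $H(s,y_i)$. Lemma A.2 therefore applies. When $\mathcal D^*_\Omega>0$, it gives
$$\operatorname{Leb}\{\mathbf y_\Omega\in\mathcal C^\Omega:|\mathcal D|\le e^{-c_1N}\mathcal D^*_\Omega\}\le C^{\varepsilon_1N}e^{-\vartheta c_1N}.$$

Moving $\mathbf y_\Omega$ within $\mathcal C^\Omega$ changes $\Psi$ by at most $C\sqrt{\varepsilon_1N}$. At a point with $\|\Psi\|\le R\sqrt N$, the density $\varphi_\sigma(\Psi)$ is thus at most $e^{C\sqrt{\varepsilon_1}N}$ times its minimum over this cube, and hence at most that factor times its integral over the cube.

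Integrate over the other variables, sum over $\Omega$, and use Lemma IV.3. The total $\mathbb Q$-mass of these exceptional pairs is at most
$$e^{-N}+\binom N{\lfloor\varepsilon_1N\rfloor}\exp\big(C\sqrt{\varepsilon_1}N-\vartheta c_1N+o(N)\big).$$
The constants $C,\vartheta,c_1$ do not depend on $\varepsilon_1$, so this is exponentially small when $\varepsilon_1$ is small. Together with (13), it shows that $|\mathcal D|>e^{c_1N}$ outside a set of exponentially small mass. ∎

### Proof of Lemma V.2

Uniformly on $\mathcal K$, we have $\|H_0^k\|\le Cr^k$ for some $r<1$. Apply Lemma II.2.i) to one large power and use submultiplicativity. This shows that, w.h.p., the series for $(I-Y\otimes H_0)^{-1}$ and the series
$$\mathbf R=\sum_{k\ge1}Y^k\otimes H_0^{k-1}$$
converge at a uniform geometric rate.

Put $\Delta=\mathbf H-I_N\otimes H_0$. Its blocks have norm at most $\sqrt\varepsilon$ outside a set $T$ of size at most $\sqrt\varepsilon N$. By Lemma II.2.ii), the restriction of $\mathbf R$ to $T\times T$ is as small as we wish when $\varepsilon$ is small. The same is then true of $\Delta\mathbf R\Delta$. Hence $\|(\mathbf R\Delta)^2\|\le1/2$, and $I-\mathbf R\Delta$ has bounded inverse. Finally,
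$$I-\mathbf Y\mathbf H=(I-Y\otimes H_0)(I-\mathbf R\Delta).\qquad∎$$

### Proof of Theorem VI.1

Here $\Phi(y)=u\tanh y$ and $H(s,y)=u\operatorname{sech}^2(y)/(s+1)$. Fix $u_0\in(1/\kappa,1)$ and $a\in(0,1-u_0)$. Lemma V.2 applies to $X^\circ$ uniformly for $u\in[1/\kappa,u_0]$ and $\operatorname{Re}s\ge-a$.

As in (6), for small $h$ and $\sigma$ the equation
$$\mathbf y-X^\circ\Phi(\mathbf y)=h\mathbf 1+\sigma\zeta\tag{14}$$
has a unique solution $\mathbf y(h)$ in a ball of radius $r\sqrt N$. It is smooth in $h$ and has norm at most $C(|h|+\sigma)\sqrt N$. It gives an equilibrium of (1) precisely when
$$h=\kappa M(h),\qquad M(h)=N^{-1}\mathbf 1^T\Phi(\mathbf y(h)).$$
With $\mathbf H=\mathbf H(s,\mathbf y(h))$, set
$$\chi(s,h)=N^{-1}\mathbf 1^T\mathbf H(I-X^\circ\mathbf H)^{-1}\mathbf 1.$$
Then $M'(h)=\chi(0,h)$ and $\mathcal D=\det(I-X^\circ\mathbf H)(1-\kappa\chi)$.

Write $H_0=u/(s+1)$. We have the identity
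$$\mathbf H(I-X^\circ\mathbf H)^{-1}-H_0(I-H_0X^\circ)^{-1}=(I-\mathbf HX^\circ)^{-1}(\mathbf H-H_0I)(I-H_0X^\circ)^{-1}.$$
Expand the last inverse in a Neumann series and apply Lemma II.2.i)–ii). For each $\varepsilon>0$, w.h.p. $|\chi-H_0|\le\varepsilon$ on $\operatorname{Re}s\ge-a$, provided $|h|$ and $\sigma$ are small enough. This is uniform in $u\in[1/\kappa,u_0]$.

By Rouché's theorem, there is $h_1>0$ such that $1-\kappa\chi$ has exactly one zero in that half-plane whenever $|h|,\sigma\le h_1$. The zero is simple and real. It is negative when $\kappa M'(h)<1$, because $1-\kappa\chi\to1$ as $s\to+\infty$. Under that condition the corresponding equilibrium is exponentially stable.

Choose $u_1\in(1/\kappa,u_0)$ with $\kappa u_1\tanh h_1<h_1$, and fix $u\in(1/\kappa,u_1)$. For small $|h|$ and $\sigma$, the derivative $\kappa M'(h)$ is close to $\kappa u>1$, and $|M(0)|\le C\sigma$. Hence there is $h_2\in(0,h_1)$ such that $\kappa M(h_2)>h_2$ w.h.p., for all sufficiently small $\sigma$.

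To estimate $M(h_1)$, replace $X^\circ$ by $X_0$ in (14). By (6) and (7), this changes the solution by $o(\sqrt N)$. The new solution is a stable equilibrium of the model with $\kappa=0$ and with $h_1$ added to every error. This shift changes Lemmas IV.2 and IV.3 only by giving the Gaussian laws mean $h_1$. By those lemmas and (5), the empirical law of the solution is w.h.p. close to such a Gaussian law. For $h>0$,
$$\tanh(h+t)+\tanh(h-t)=\frac{2\sinh2h}{\cosh2h+\cosh2t}\le2\tanh h.$$
Therefore $M(h_1)\le u\tanh h_1+o(1)$, and $\kappa M(h_1)<h_1$ w.h.p.

The function $\kappa M(h)-h$ thus has a zero in $(h_2,h_1)$ at which its derivative is nonpositive. Equilibria are almost surely nondegenerate, so the derivative is negative. The resulting equilibrium is exponentially stable and has mean belief at least $h_2/\kappa$. The same argument on $(-h_1,-h_2)$ gives the second equilibrium. ∎
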